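# The Exponential Cost of Compiling into the Concave Łukasiewicz Fragment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giannini, Diligenti, Gori and Maggini showed that every Łukasiewicz formula with a concave truth function can be rewritten using literals, weak conjunction and strong disjunction, and they used this fragment to learn by quadratic programming. We show that the worst-case cost of the rewriting is $2^{\Theta(L)}$ for propositional formulas of length $L$. The lower bound survives auxiliary variables, shared subformulas and coarse approximation. For each fixed $0<\varepsilon\le 1$ and all large $L$, we construct a concave formula of length at most $L$ with the following property. Any system of fragment constraints, each imposed with its own threshold, has size $2^{\Omega(L)}$ if it accepts the models of the formula and rejects the assignments of truth value below $\varepsilon$. The same formula has an exact description of linear size by affine inequalities with auxiliary variables, and only one of these inequalities lies outside the fragment.

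**Keywords:** Learning from constraints, Łukasiewicz logic, Quadratic programming, Succinctness, Tropical circuits

## 1 Introduction

A logical formula can guide a learning algorithm once its degree of violation is turned into a constraint. When the truth function is concave, the constraint is convex. Giannini et al. [8, 9] proved that the concave formulas of Łukasiewicz logic are, up to equivalence, exactly those written with literals and the connectives $\wedge,\oplus$. From this form they obtain affine constraints, and hence a quadratic program for kernel machines. Related constraints are used in probabilistic soft logic [2]. The characterization settles what the fragment can express. It leaves open how large the rewritten formula must be, and whether auxiliary predicates or approximation can keep it small.

The closest results in the literature concern tropical circuits. Minimum arborescences on $n$ vertices need $(\min,+)$ circuits of size $2^{\Omega(n)}$ [11], but have $(\min,+,-)$ circuits of size $s=O(n^3)$ [7]. Hertrich and Stargalla [10] extended the lower bound to circuits with positive scalar multiplications. These gaps are of order $2^{\Omega(s^{1/3})}$, they concern exact computation, and the small object is a circuit rather than a formula. Black et al. [3] prove an exponential gap in a different model, between one linear program and a difference of two. Jukna and Seiwert [13] transfer monotone Boolean lower bounds to approximating $(\min,+)$ circuits. Such bounds are known for matching [17, 6], and a recent one reaches $2^{\Omega(\sqrt N)}$ for an explicit function of $N$ bits [18]. They do not by themselves supply a short concave formula.

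In this paper we give concave formulas of length $L$ that need encodings of size $2^{\Omega(L)}$ in the fragment, and this is optimal up to the constant in the exponent. An encoding may use auxiliary variables and a real threshold for each constraint. It only has to tell truth value $1$ from truth values below a fixed $\varepsilon>0$. In particular, approximating the truth function within a constant error below $1/2$ can take exponential size, while error $1/2$ is trivial. Our formulas nevertheless have quadratic programs of linear size, so the obstacle is the fragment itself. We also obtain $(\min,+,-)$ formulas of length $s$ whose approximation within a prescribed constant factor needs $(\min,+)$ circuits of size $2^{\Omega(s)}$. Unlike [10], we do not allow fractional scalars, which Łukasiewicz logic lacks.

Section 2 states the main theorem and constructs the formulas. Section 3 converts fragment constraints into weighted grammars, and Section 4 proves the lower bound. Section 5 draws consequences for learning and for tropical circuits.

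## 2 Concave Formulas and Fragment Encodings

Formulas are built from variables and the constants $\bar0,\bar1$. The connectives are interpreted on $[0,1]$ by

$$\neg x=1-x,\qquad x\wedge y=\min\{x,y\},\qquad x\vee y=\max\{x,y\},$$

$$x\otimes y=\max\{0,x+y-1\},\qquad x\oplus y=\min\{1,x+y\},\qquad x\to y=\neg x\oplus y.$$

We write $f_\varphi$ for the truth function of $\varphi$, and call $\varphi$ *concave* if $f_\varphi$ is concave. A *model* is an assignment with truth value $1$. The *length* of $\varphi$ is its number of occurrences of variables and constants.

A *fragment formula* is written with literals and constants using only $\wedge$ and $\oplus$. The class $(\wedge,\oplus)^*$ of [8] is also closed under equivalence. We keep the syntactic notion, since the cost of reaching this syntax is what we measure.

**Definition 1.** An *encoding* $\mathcal E$ is a finite list of fragment formulas $\psi_h(x,y)$ with thresholds $\theta_h\in[0,1]$, where $y$ is a tuple of auxiliary variables. Its feasible set is

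$$A(\mathcal E)=\{x:\ \text{there is } y \text{ with } f_{\psi_h}(x,y)\ge\theta_h \text{ for all } h\},$$

where all variables range over $[0,1]$. Its *size* $|\mathcal E|$ is the number of distinct subformulas, with literals counted as atoms. The encoding *$\varepsilon$-separates* $\varphi$ if

$$\{x:f_\varphi(x)=1\}\subseteq A(\mathcal E)\subseteq\{x:f_\varphi(x)\ge\varepsilon\}.$$

This covers any grounded knowledge base in the fragment, with auxiliary predicates and with a separate bound on each slack variable. An upper bound follows by counting in the proof of [8, Proposition 1].

**Proposition 1.** *Every concave formula of length $L$ is equivalent to a fragment formula of length at most $L2^{L-1}$.*

*Proof.* Each of the $L-1$ binary connectives has two affine regimes. So at every point $f_\varphi$ agrees with one of at most $2^{L-1}$ affine functions, with integer coefficients and gradient of $\ell_1$-norm at most $L$. Keep those that agree with $f_\varphi$ on an open set. By concavity and continuity, $f_\varphi$ is their minimum, so each is nonnegative on the cube.

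Such a function can be written as $q+\sum_i a_i\ell_i$, with literals $\ell_i$ on distinct variables, nonnegative integers $q,a_i$, and $\sum_i a_i\le L$. Its truncation at $1$ is a constant or a strong disjunction of at most $L$ literals. Join these formulas by $\wedge$. ∎

Our main result shows that the exponential growth cannot be avoided.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $0<\varepsilon\le1$ and every integer $L\ge C\varepsilon^{-24}$, there is an explicit concave formula $\varphi$ of length at most $L$ with the following properties.*

1. *Every encoding that $\varepsilon$-separates $\varphi$ has size at least $2^{c\varepsilon^{24}L}$.*
2. *For $\xi\ge0$, the soft constraint $1-f_\varphi\le\xi$ is described exactly by affine inequalities with auxiliary variables in $[0,1]$. The system has $O(L)$ nonzero coefficients, all in $\{\pm1,\pm2\}$. All its inequalities but one are fragment constraints with threshold $1$.*

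We have not optimized the exponent $24$. The proof is completed in Section 4.

### 2.1 A Concave Formula on a Graph

Let $G=(V,E)$ be a simple $d$-regular graph on $n$ vertices, with $d\ge2$. The *star* $E_v$ is the set of edges at $v$. We take a variable $x_e$ for each edge and one further variable $t$. For $e\in E_v$, let

$$\alpha_v=t\wedge\bigoplus_{e'\in E_v}x_{e'},\qquad 
\beta_{v,e}=\bigoplus_{e'\in E_v\setminus\{e\}}(x_{e'}\oplus x_{e'}),\qquad 
\chi_{v,e}=\alpha_v\otimes\neg\beta_{v,e}.$$

Our formula is

$$\varphi_G=\bigoplus_{v\in V}\Big(\alpha_v\wedge\bigwedge_{e\in E_v}\beta_{v,e}\Big)\ \oplus\bigoplus_{e=uv\in E}\big(\chi_{u,e}\wedge\chi_{v,e}\big).\tag{1}$$

Its length is $n(5d^2-2d+1)\le5d^2n$. The subformulas $\chi_{v,e}$ are not concave, so the concavity of $\varphi_G$ needs an argument. Put

$$s_v=\sum_{e\in E_v}x_e,\qquad r_{v,e}=s_v-x_e,\qquad a_v=\min\{t,s_v\},\qquad \gamma_{v,e}=\max\{0,a_v-2r_{v,e}\},$$

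$$F=\sum_{v\in V}a_v-\sum_{e=uv\in E}\max\{\gamma_{u,e},\gamma_{v,e}\}.\tag{2}$$

A *selection* is an injective partial map $\sigma$ from $V$ to $E$ with $\sigma(v)\in E_v$. The cost of $v$ is $c_v(\sigma)=2r_{v,\sigma(v)}$ if $\sigma(v)$ is defined, and $c_v(\sigma)=a_v$ otherwise.

**Lemma 1.** *We have $f_{\varphi_G}=\min\{1,F\}$ and*

$$F=\min_\sigma\sum_{v\in V}c_v(\sigma).\tag{3}$$

*In particular, $f_{\varphi_G}$ is concave and nondecreasing.*

*Proof.* If $\gamma_{v,e}>0$, then $s_v>2r_{v,e}$, that is, $x_e>s_v/2$. Hence

$$\text{for each } v,\ \text{at most one of the numbers } \gamma_{v,e} \text{ is positive.}\tag{4}$$

Since $a_v\le1$, the value of $\chi_{v,e}$ is $\gamma_{v,e}$. By (4), the term of $v$ in (1) has value

$$\min\{a_v,\min_e2r_{v,e}\}=a_v-\sum_{e\in E_v}\gamma_{v,e}.$$

The term of $e=uv$ has value $\min\{\gamma_{u,e},\gamma_{v,e}\}$. The sum of all these terms is $F$, which gives the first claim.

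Next, $2r_{v,e}\ge a_v-\gamma_{v,e}$, with equality if $\gamma_{v,e}>0$. A selection uses each edge at most once, so its total cost is at least $F$. Conversely, assign each edge $e=uv$ with $\max\{\gamma_{u,e},\gamma_{v,e}\}>0$ to an endpoint that attains the maximum. By (4) this defines a selection, and its cost is $F$.

Each $c_v(\sigma)$ is concave and nondecreasing, so the last claim follows from (3). ∎

*Example 1.* Let $x_e=t$ on a set $H\subseteq E$ and $x_e=0$ elsewhere. Then $F$ is $t$ times the number of vertices of degree at least two in $H$, plus $t$ times the number of isolated edges of $H$. A matching with $d$ edges has value $dt$, while a star with $d$ edges has value $t$.

The minimum in (3) is an assignment problem, and its dual is small.

**Proposition 2.** *For $\xi\ge0$, we have $1-f_{\varphi_G}\le\xi$ if and only if there are $b_v,z_e\in[0,1]$ such that*

$$b_v\le t,\qquad b_v\le s_v,\qquad b_v\le2r_{v,e}+z_e\qquad(v\in V,\ e\in E_v),\tag{5}$$

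$$\sum_v b_v-\sum_e z_e+\xi\ge1.\tag{6}$$

*Proof.* Suppose that (5) holds, and let $\sigma$ be a selection. Then $b_v\le c_v(\sigma)+z_{\sigma(v)}$, where the last term is omitted if $\sigma(v)$ is undefined. Summing and using (3) gives $\sum b_v-\sum z_e\le F$.

For the converse, take

$$z_e=\min\{\gamma_{u,e},\gamma_{v,e}\}\quad(e=uv),\qquad b_v=a_v-\sum_{e\in E_v}(\gamma_{v,e}-z_e).$$

By (4), $0\le b_v\le a_v$. Also $b_v\le a_v-\gamma_{v,e}+z_e\le2r_{v,e}+z_e$, so (5) holds. Finally, $\sum b_v-\sum z_e=F$ by (2). ∎

The inequalities (5) say that the fragment formulas $\neg b_v\oplus t$, $\neg b_v\oplus\bigoplus_{e\in E_v}x_e$ and $\neg b_v\oplus\beta_{v,e}\oplus z_e$ have value $1$. Only (6) is of a different kind.

## 3 Fragment Constraints

Auxiliary variables can interact through negations and cycles. We show that their effect is still captured by minima and sums.

**Definition 2.** A *grammar* $\Gamma$ has a finite set of $|\Gamma|$ symbols, one of which is the start symbol $\bot$, and finitely many rules

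$$X\Rightarrow(w;X_1,\dots,X_r),\qquad 0\le r\le2.$$

The weight $w$ is a nonnegative real constant or an input variable. A *tree* is a finite derivation tree: each node carries a symbol $X$ and a rule for $X$, and its children carry $X_1,\dots,X_r$. Its *value* at an input $x\ge0$ is the sum of the weights of its nodes. We write $g_\Gamma(x)$ for the least value of a tree with root $\bot$, or $\infty$ if there is none.

At a fixed input, only finitely many sums of weights lie below any given bound. All minima of this kind are therefore attained.

### 3.1 Propagation

The next lemma is a real-valued version of a classical fact: the linear relaxation of a set of clauses is feasible exactly when unit resolution finds no contradiction [4]. See also [5] for Łukasiewicz clauses, and [14] for shortest derivations in grammars.

**Lemma 2.** *For every encoding $\mathcal E$ there is a grammar $\Gamma$ with $|\Gamma|\le2|\mathcal E|+1$ such that, for every $x$ in the unit cube,*

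$$g_\Gamma(x)\ge1\iff x'\in A(\mathcal E)\text{ for some }x'\le x.$$

*Proof.* Replace each input $x_i$ that occurs in $\mathcal E$ by a new auxiliary variable $x_i'$. Introduce an auxiliary variable $y_\psi$ for each subformula $\psi$ that is not a literal. For a literal $\psi$, let $y_\psi$ denote the literal itself. There are now at most $|\mathcal E|$ auxiliary variables, all ranging over $[0,1]$. Consider the system

$$\begin{array}{ll}
x_i+\neg x_i'\ge1&\text{for each replaced input},\\
\neg y_\psi+y_{\psi'}\ge1,\quad \neg y_\psi+y_{\psi''}\ge1&\text{for }\psi=\psi'\wedge\psi'',\\
\neg y_\psi+y_{\psi'}+y_{\psi''}\ge1&\text{for }\psi=\psi'\oplus\psi'',\\
\neg y_{\psi}\ge1&\text{for }\psi=\bar0,\\
(1-\theta_h)+y_{\psi_h}\ge1&\text{for each }h.
\end{array}$$

Every solution satisfies $y_\psi\le f_\psi$, and the choice $y_\psi=f_\psi$ satisfies the three middle lines. So the system is solvable exactly when some $x'\le x$ lies in $A(\mathcal E)$.

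Each inequality has the form $w+\ell_1+\dots+\ell_r\ge1$, where $1\le r\le3$, the $\ell_j$ are auxiliary literals, and $w$ is an input or a nonnegative constant. The symbols of $\Gamma$ are $\bot$ and the auxiliary literals. For each inequality and each position $i$, include the rule

$$\neg\ell_i\Rightarrow\big(w;(\ell_j)_{j\ne i}\big).$$

For each auxiliary variable $y$, include the rule $\bot\Rightarrow(0;y,\neg y)$. Let $u(\ell)\in[0,\infty]$ be the least value at $x$ of a tree with root $\ell$.

By induction on trees, every solution satisfies $\ell\le u(\ell)$ for all literals $\ell$. Since $y+\neg y=1$, solvability implies $g_\Gamma(x)\ge1$.

Conversely, suppose $g_\Gamma(x)\ge1$, so that $u(\ell)+u(\neg\ell)\ge1$ for all $\ell$. Call $\ell$ *low* if $u(\ell)<1/2$. Complementary literals cannot both be low. Give each low literal $\ell$ the value $u(\ell)$ and its complement the value $1-u(\ell)$. Give all remaining variables the value $1/2$. Then every literal $\ell$ has value at most $u(\ell)$, and every literal that is not low has value at least $1/2$.

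An inequality with two occurrences of literals that are not low is therefore satisfied. In any other inequality, choose $i$ so that $\ell_j$ is low for all $j\ne i$. Under our assignment,

$$1-\ell_i\le u(\neg\ell_i)\le w+\sum_{j\ne i}u(\ell_j)=w+\sum_{j\ne i}\ell_j,$$

so this inequality holds too. ∎

### 3.2 Cutting Trees

From now on the inputs are $t$ and the edge variables. A *piece* is defined like a tree, except that some leaves may be *holes*, which carry a symbol but no rule and no weight. Its *type* consists of its root symbol and the multiset of symbols of its holes. Its *mass* is the number of its nodes whose weight is an edge variable.

The following lemma is a variant of the usual decomposition of monotone circuits [19, 11].

**Lemma 3.** *Let $k\ge3$. A tree of mass $M$ can be cut into at most $3M/k+1$ pieces, each of mass at most $k$. Replacing these pieces by arbitrary pieces of the same types gives a tree with the same root symbol, whose value is the sum of the values of the new pieces.*

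*Proof.* While the remaining part has mass greater than $k$, descend from the root to a node whose subtree has mass at least $k/3$, but whose children have subtrees of mass less than $k/3$. This subtree has mass less than $2k/3+1\le k$. Detach it and leave a hole with its root symbol. There are at most $3M/k$ such steps.

To assemble the new pieces, match their holes with the original holes according to their symbols. ∎

## 4 The Lower Bound

Fix $0<\varepsilon\le1$. Call a simple $d$-regular graph $G$ on $n$ vertices *admissible* if

$$d\ge(128/\varepsilon)^2,\qquad n\ge d^{10},$$

and its second largest adjacency eigenvalue is at most $2\sqrt d$. For such a graph we set

$$\lambda=2\sqrt d,\qquad k=\frac n{\sqrt d},\qquad \tau=\frac{\varepsilon d^2}{8n},\qquad \eta=\frac{\varepsilon}{4dn}.$$

Note that $0<\eta\le\tau\le1$ and

$$\frac1\tau\le\frac{n}{16d^{3/2}},\qquad \frac1\eta\le\frac{d^{3/2}n}{32}.\tag{7}$$

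### 4.1 Test Assignments

For $H\subseteq E$, let $x^H$ be the assignment with $t=\tau$, with $x_e=\tau$ for $e\in H$, and with $x_e=\eta$ otherwise. Let $\nu(H)$ be the size of a largest matching in $H$.

We call $H$ *heavy* if $\nu(H)\ge1/\tau$. We call it *light* if it is a union of stars $E_v$ and at most $3n/d^2$ vertices have degree at least two in $H$.

**Lemma 4.** *If $H$ is heavy, then $F(x^H)\ge1$. If $H$ is light, then $F(x^H)<\varepsilon$.*

*Proof.* Fix a selection $\sigma$ and a largest matching in $H$. Each matching edge $e$ has an endpoint $v$ that does not select $e$, and then $c_v(\sigma)\ge\min\{t,x_e\}=\tau$. These endpoints are distinct, so (3) gives $F(x^H)\ge\tau\nu(H)$.

Now let $H$ be light. Let each vertex of degree one in $H$ select its edge in $H$, and let no other vertex select anything. This map is injective, because every edge of $H$ has an endpoint of degree $d$ in $H$. Vertices of degree at least two cost at most $\tau$, and the others cost at most $2d\eta$. Hence

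$$F(x^H)\le\frac{3n}{d^2}\,\tau+2d\eta n=\frac{3\varepsilon}{8}+\frac\varepsilon2<\varepsilon.\qquad∎$$

We use two random subsets of $E$. Put $\mu=1/(\lambda d^2)$.

- $Y$ contains each edge independently with probability $1-e^{-\mu}$.
- $N$ is a union of stars, each chosen independently with probability $1-e^{-\lambda\mu}\le d^{-2}$.

A vertex has degree at least two in $N$ only if its own star, or the stars of two of its neighbours, were chosen. This has probability at most $d^{-2}+\binom d2d^{-4}\le\frac32d^{-2}$. Markov's inequality gives

$$\Pr[N\text{ is light}]\ge1/2.\tag{8}$$

The isolated edges of $Y$ form a matching. Therefore

$$\mathbb E\,\nu(Y)\ge|E|(1-e^{-\mu})e^{-(2d-2)\mu}\ge|E|\,\mu\, e^{-2d\mu}\ge\frac{|E|\mu}{2}=\frac n{8d^{3/2}}.\tag{9}$$

### 4.2 Stars and Independent Edges

Call a family $\mathcal D$ of subsets of $E$ *$k$-certified* if it is closed under subsets and, for each $H\in\mathcal D$, at most $k$ edges $e$ satisfy $H\cup\{e\}\notin\mathcal D$.

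The next lemma compares our two distributions on such families. Its proof uses a differential inequality of the kind familiar from percolation theory [1].

**Lemma 5.** *If $\mathcal D$ is $k$-certified, then $\Pr[N\in\mathcal D]\le\Pr[Y\in\mathcal D]$.*

*Proof.* First, let $T$ be a set of at most $k$ edges and let $W$ be its set of endpoints. Then $|W|\le2n/\sqrt d$. Split the indicator vector of $W$ into a constant vector and a vector orthogonal to the constants. The eigenvalue bound gives

$$2|T|\le\frac{d|W|^2}{n}+2\sqrt d\,|W|\le2\lambda|W|.\tag{10}$$

For $a,b\ge0$, form a random set $R$ by including each star with probability $1-e^{-a}$ and, in addition, each edge with probability $1-e^{-b}$, all independently. Let $P(a,b)=\Pr[R\in\mathcal D]$.

For the moment, give each star and each edge its own rate. As a function of the rate $r$ of one such block $B$, the probability has the form $P_1+e^{-r}(P_0-P_1)$, where $P_0,P_1$ do not depend on $r$ and $P_1=\Pr[R\cup B\in\mathcal D]$. Its derivative is

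$$-(P-P_1)=-\Pr[R\in\mathcal D,\ R\cup B\notin\mathcal D].$$

Summing over the blocks gives

$$-\partial_aP=\mathbb E\big[\mathbf 1_{R\in\mathcal D}\,|\{v:R\cup E_v\notin\mathcal D\}|\big],$$

$$-\partial_bP=\mathbb E\big[\mathbf 1_{R\in\mathcal D}\,|\{e:R\cup\{e\}\notin\mathcal D\}|\big].$$

For $R\in\mathcal D$, the set of edges in the second expression has size at most $k$. Each of their endpoints is counted in the first expression, because $\mathcal D$ is closed under subsets. By (10), $\lambda\,\partial_aP\le\partial_bP$.

Thus $r\mapsto P(\lambda r,\mu-r)$ is nonincreasing on $[0,\mu]$, and $P(\lambda\mu,0)\le P(0,\mu)$. ∎

### 4.3 Grammars Need Many Symbols

The argument takes a cheap tree for a light set and cuts it into a bounded number of pieces. It then replaces each piece by one that is equally cheap on a common heavy set.

**Theorem 2.** *Let $G$ be admissible. Suppose that a grammar $\Gamma$ satisfies $g_\Gamma(x^H)\ge1$ for all heavy $H$, and $g_\Gamma(x^H)<1$ for all light $H$. Then*

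$$\ln(|\Gamma|+1)\ge\frac n{128\,d^{10}}.$$

*Proof.* Put $m=d^2$ and $\delta=\frac13(|\Gamma|+1)^{-m}$. Consider the types that have at most $m-1$ holes and are realized by a piece of mass at most $k$. There are at most $(|\Gamma|+1)^m$ of them.

For such a type $\kappa$, let $g_\kappa(H)$ be the least value at $x^H$ of a piece of type $\kappa$ and mass at most $k$. Let $\omega_\kappa$ be the least number with $\Pr[g_\kappa(N)\le\omega_\kappa]\ge\delta$, and put

$$\mathcal D_\kappa=\{H\subseteq E:g_\kappa(H)\le\omega_\kappa\}.$$

This family is closed under subsets. If a piece witnesses $H\in\mathcal D_\kappa$, it also witnesses $H\cup\{e\}\in\mathcal D_\kappa$ whenever $x_e$ does not occur in it. Hence $\mathcal D_\kappa$ is $k$-certified, and Lemma 5 gives

$$\Pr[Y\in\mathcal D_\kappa]\ge\delta.\tag{11}$$

*Choosing the pieces.* By minimality, $\Pr[g_\kappa(N)<\omega_\kappa]<\delta$. The union of these events over all types has probability at most $1/3$. By (8), there is a light set $N_0$ with $g_\kappa(N_0)\ge\omega_\kappa$ for every $\kappa$.

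Take a tree with root $\bot$ and value less than $1$ at $x^{N_0}$. Every edge variable has value at least $\eta$, so the mass of the tree is less than $1/\eta$. By (7) and Lemma 3, it can be cut into

$$m'\le\frac{3d^2}{32}+1\le m$$

pieces of mass at most $k$. These pieces have $m'-1$ holes in total. Let $\kappa_1,\dots,\kappa_{m'}$ be their types. The $j$-th piece has value at least $g_{\kappa_j}(N_0)\ge\omega_{\kappa_j}$, so $\sum_j\omega_{\kappa_j}<1$.

If $H$ belongs to all the families $\mathcal D_{\kappa_j}$, we can replace each piece by a witness for $H$. Lemma 3 then gives $g_\Gamma(x^H)<1$, so $H$ is not heavy. By (7),

$$\nu(H)<\frac{n}{16d^{3/2}}\qquad\text{for all }H\in\bigcap_j\mathcal D_{\kappa_j}.\tag{12}$$

*Deleting edges.* Let $\Delta_j(H)$ be the least number of edges that must be deleted from $H$ to reach $\mathcal D_{\kappa_j}$. This family is nonempty and closed under subsets. So $\Delta_j$ is finite, and it changes by at most one when an edge is added or removed.

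McDiarmid's inequality [16] states that such a function of $|E|$ independent variables lies at least $r$ below its mean with probability at most $\exp(-2r^2/|E|)$. Take $r=\mathbb E\Delta_j(Y)$. By (11), $\Delta_j(Y)=0$ with probability at least $\delta$. Since $|E|=dn/2$, we obtain

$$\mathbb E\Delta_j(Y)\le\tfrac12\sqrt{dn\ln(1/\delta)}.$$

For any $H$, performing all $m'$ deletions produces a set that lies in every $\mathcal D_{\kappa_j}$. Deleting an edge lowers $\nu$ by at most one. Hence (12) gives

$$\nu(H)\le\frac n{16d^{3/2}}+\sum_j\Delta_j(H).$$

Taking expectations at $H=Y$ and using (9), we find

$$\frac n{16d^{3/2}}\le\frac m2\sqrt{dn\ln(1/\delta)}.$$

Therefore

$$\ln3+d^2\ln(|\Gamma|+1)=\ln(1/\delta)\ge\frac n{64d^8}.$$

Admissibility implies $\ln3\le n/(128d^8)$, and the claim follows. ∎

*Proof of Theorem 1.* We use the graphs of Lubotzky, Phillips and Sarnak [15]. If $p$ and $q>p^2$ are primes congruent to $1$ modulo $4$, they give an explicit simple $(p+1)$-regular graph on $q(q^2-1)$ or $q(q^2-1)/2$ vertices, with second largest eigenvalue at most $2\sqrt p$.

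By the prime number theorem for arithmetic progressions, $[X,2X]$ contains a prime congruent to $1$ modulo $4$ for all large $X$. Choose such a prime $p\ge(128/\varepsilon)^2$ with $p=O(\varepsilon^{-2})$, and set $d=p+1$. Then choose such a prime $q$ with

$$\frac L{40d^2}\le q^3\le\frac L{5d^2}.$$

If $C$ is large enough, then $L\ge120d^{12}$. So $q>p^2$, and the graph $G$ satisfies

$$d^{10}\le\frac L{120d^2}\le n\le\frac L{5d^2}.$$

Thus $G$ is admissible, and $\varphi=\varphi_G$ has length at most $L$. It is concave by Lemma 1. Part 2 follows from Proposition 2, whose system has $O(d^2n)$ nonzero coefficients.

For part 1, let $\mathcal E$ be an encoding that $\varepsilon$-separates $\varphi$, and take the grammar $\Gamma$ of Lemma 2. We apply Lemma 4 to the two kinds of test assignment.

- If $H$ is heavy, then $x^H$ is a model of $\varphi$. It lies in $A(\mathcal E)$, so $g_\Gamma(x^H)\ge1$.
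- If $H$ is light, then $f_\varphi(x')<\varepsilon$ for every $x'\le x^H$, by monotonicity. No such $x'$ lies in $A(\mathcal E)$, so $g_\Gamma(x^H)<1$.

Theorem 2 now yields

$$\ln(2|\mathcal E|+2)\ge\frac n{128d^{10}}\ge\frac{L}{15360\,d^{12}}=\Omega(\varepsilon^{24}L).$$

Taking $C$ large and $c$ small completes the proof. ∎

## 5 Consequences

### 5.1 Learning by Quadratic Programming

The quadratic program of [8] writes each constraint as a list of affine inequalities. For a nontrivial affine piece and a fixed slack in $[0,1]$, the inequality has the form $\sum_i a_i\ell_i\ge\theta$, with nonnegative integers $a_i$ and $\theta\in[0,1]$. By repeated doubling, it is an encoding of size linear in the number of bits of its nonzero coefficients.

Consider now any grounded knowledge base in the fragment, possibly with auxiliary predicates. Suppose that its penalty, minimized over those predicates, vanishes on the models of the formula $\varphi$ of Theorem 1 and is positive wherever $f_\varphi<\varepsilon$. Its zero-slack constraints then $\varepsilon$-separate $\varphi$. For fixed $\varepsilon$, both the knowledge base and the matrix of its affine constraints must have size $2^{\Omega(L)}$.

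Approximating the truth function does not help either.

**Corollary 1.** *Let $\varepsilon$, $L$ and $\varphi$ be as in Theorem 1. If a fragment formula $\psi(x,y)$ satisfies*

$$\Big|\max_yf_\psi(x,y)-f_\varphi(x)\Big|\le\frac{1-\varepsilon}2\qquad\text{for all }x,$$

*then $\psi$ has at least $2^{c\varepsilon^{24}L}$ distinct subformulas.*

*Proof.* The single constraint $f_\psi\ge(1+\varepsilon)/2$ is an encoding that $\varepsilon$-separates $\varphi$. ∎

The value $1/2$ is sharp, since $\psi=y\wedge\neg y$ approximates every truth function within $1/2$. Taking $\varepsilon=L^{-1/25}$ shows that even an error polynomially close to $1/2$ can require size $2^{\Omega(L^{1/25})}$.

*Remark 1.* Theorem 1 concerns constraints with separate thresholds. It does not cover formulations that trade the violations of different formulas against each other, and it cannot be extended to them. Indeed, (6) bounds the total violation of the literals $b_v$ and $\neg z_e$. The ground predicates in [8] are affine in the kernel weights, so (5) and (6) impose $\varphi_G$ exactly through $O(L)$ affine constraints of a quadratic program.

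### 5.2 Tropical Circuits

A $(\min,+)$ circuit with nonnegative constants is a grammar with one symbol for each node. Theorem 2 therefore applies to such circuits directly.

It also applies to Jukna's read-$K$ circuits [12]. Expand a monotone Boolean circuit formally, reading $\vee$ as addition and $\wedge$ as multiplication. The circuit is *read-$K$* if every prime implicant is the support of a resulting monomial with all exponents at most $K$. Jukna separated read-$1$ from read-$2$ circuits exponentially. Part 2 below gives a separation for every $K$.

**Corollary 2.** *For every integer $K\ge1$ there are $d=O(K^2)$ and infinitely many explicit $d$-regular graphs for which the following hold, where $n$ is the number of vertices.*

1. *The concave function $F$ has a $(\min,+,-)$ formula of length $O(d^2n)$. Every $(\min,+)$ circuit $g$ with nonnegative constants and $F\le g\le KF$ on the unit cube has $2^{\Omega(n/d^{10})}$ nodes.*
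2. *The Boolean formula $\bigwedge_{e=uv}(t_u\vee t_v\vee x_e)$ is a read-$d$ circuit of size $O(dn)$. Every read-$K$ circuit for the same function has $2^{\Omega(n/d^{10})}$ nodes.*

*Proof.* Take large admissible graphs for $\varepsilon=1/K$, as in the proof of Theorem 1. Part 1 follows from (2), Lemma 4 and Theorem 2.

For part 2, each variable occurs in at most $d$ clauses, which gives the upper bound. In a read-$K$ circuit, replace $\vee$ by $\min$ and $\wedge$ by $+$. The resulting function $g$ satisfies $\mathrm{vc}\le g\le K\,\mathrm{vc}$, where $\mathrm{vc}$ is the least weight of a set of variables that meets all clauses.

Set every $t_v$ to $\tau$ and give the edge variables their values in $x^H$. If $H$ is heavy, the clauses of a matching in $H$ are disjoint, so $\mathrm{vc}\ge\tau\nu(H)\ge1$. If $H$ is light, the centres of its stars and the edges outside $H$ meet all clauses, so

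$$\mathrm{vc}\le\frac{3\varepsilon}8+\eta|E|<\varepsilon.$$

Theorem 2 applies to $g$. ∎

## 6 Conclusions

The fragment $(\wedge,\oplus)^*$ expresses every concave Łukasiewicz formula, but at a worst-case cost of $2^{\Theta(L)}$. For constraints with separate thresholds, neither auxiliary predicates nor a constant approximation error below $1/2$ lowers this order of growth. For the formulas constructed here, one additional affine inequality reduces the cost to linear. A compiler for logical constraints can therefore gain exponentially by leaving the fragment, even when its target is still a quadratic program.

We leave open the best dependence on $\varepsilon$, and whether the first part of Corollary 2 remains true for circuits with arbitrary positive scalars.
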